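\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\conv}{conv}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}

\title{\textbf{The Smallest Normalizer: An Elementary Proof of the\\
Self-Consistent Tilt in Imaginative Generative AI}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Imaginative Generative AI (IGA), due to Farnia, Goli, and Gohari, selects a sampling target by balancing KL divergence from a pretrained generator against the \textbf{von Neumann entropy} of a kernel covariance matrix. Its main theorem states that the target exists, is unique, and is a bounded \textbf{self-consistent exponential tilt} of the generator. We prove this theorem in about a page. Among the tilts defined by convex combinations of matrices $-\log S$, where $S$ is a density matrix with a spectral floor, we choose one with the \textbf{smallest normalizing constant}. One elementary inequality, applied twice, shows that this tilt is self-consistent and that it is the unique optimum. The argument needs no weak convergence of measures, no derivative of an entropy or a matrix function, and no duality, minimax, or fixed-point theorem. It holds for a measurable embedding on any measurable space, and a few more lines extend it to the unsmoothed entropy.
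\end{abstract}

\section{Introduction}
\begin{center}
\textit{``It is an error to believe that rigor in the proof is the enemy of simplicity.''}\\[0.5em]
--- \textsc{David Hilbert}
\end{center}

A pretrained generator with law $P$ is often steered by maximizing an expected reward $R$ under a KL penalty, and the optimal law is then the tilt proportional to $e^R\,dP$. Diversity does not fit this pattern, because it is a nonlinear function of the whole distribution. In the IGA framework \cite{iga}, the sampling target minimizes
\begin{equation}\label{eq:F}
    F(Q):=\KL(Q\|P)-\lambda H_\varepsilon(Q),
\end{equation}
where $H_\varepsilon$ is a smoothed von Neumann entropy, that is, a smoothed logarithm of the Vendi score \cite{vendi}. The main theorem of that work \cite[Theorem~1]{iga}, on which its guidance method rests, says that $F$ has exactly one minimizer and that
\[
    Q^\star(dx)\ \propto\ \exp\bigl(R_{Q^\star}(x)\bigr)\,P(dx)
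\]
for a bounded reward $R_{Q^\star}$ that depends on $Q^\star$ itself.

The original proof first extracts a minimizer by weak compactness in the space of measures. It then excludes zeros of the density by a perturbation argument, and finally differentiates both terms of \eqref{eq:F} to find the tilt. Yet the answer is described by a single $d\times d$ matrix, which suggests a question:
\begin{center}
\emph{Can this matrix be selected directly, by a rule that makes both self-consistency and optimality evident?}
\end{center}

We give such a rule. Each symmetric matrix $\Theta$ defines a tilt of $P$ with a normalizing constant $Z(\Theta)$. We \textbf{minimize $Z$ over the convex hull of the matrices $-\log S$}, where $S$ runs over the density matrices with a given spectral floor. Every $\Theta$ in this hull satisfies
\begin{equation}\label{eq:key}
    \Tr(T\Theta)\ \ge\ -\Tr(T\log T)
\end{equation}
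for all density matrices $T$, with equality only if $\Theta=-\log T$. The proof consists of two uses of this fact.\vspace{2mm}

\noindent\textbf{(Step I) Self-Consistency.}
Let $\Theta^\star$ minimize $Z$, and let $T$ be the smoothed covariance of its tilt $Q^\star$. Moving $\Theta^\star$ toward $-\log T$ cannot decrease $Z$. To first order, this is the reverse of \eqref{eq:key}, so $\Theta^\star=-\log T$.\vspace{2mm}

\noindent\textbf{(Step II) Optimality.}
By \eqref{eq:key}, the matrix $\Theta^\star$ gives a linear upper bound on the entropy, and by Step~I the bound is exact at $Q^\star$. Substituting it into \eqref{eq:F} gives $F(Q)\ge F(Q^\star)+\KL(Q\|Q^\star)$.\vspace{2mm}

Inequality \eqref{eq:key} is an average of instances of Klein's inequality, and Step~II is a standard verification argument \cite{csiszar,nitanda}. Finding a Gibbs law through its parameter is also familiar from maximum-entropy duality \cite{dudik,bobrin}. The simplification comes from the choice of feasible set: on this hull no conjugate function appears, and an equality case does the work of differentiating the entropy. Appendix~\ref{app:related} discusses these sources. Our contributions are the following:
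\begin{itemize}[leftmargin=1.5em]
    \item We prove all three parts of \cite[Theorem~1]{iga} by a short argument that invokes no result of that paper.
    \item We remove the topological hypotheses on the sample space and the embedding.
    \item We show that the same argument gives a bounded self-consistent tilt without smoothing.
\end{itemize}

\section{Preliminaries}
\label{sec:prelim}

We follow the definitions of \cite{iga}, abbreviating its $P_\theta$ and $S_Q^\varepsilon$ to $P$ and $S_Q$. Minimization is over all probability measures on the sample space $\cX$. We set $\KL(Q\|P)=+\infty$ unless $Q\ll P$, and recall that $\KL(Q\|P)\ge0$, with equality only for $Q=P$.

\subsection{Density Matrices and Kernel Covariance}

A \emph{density matrix} is a real symmetric positive semidefinite matrix of trace one. For $0<\delta\le1/d$, let $\cD_\delta$ be the set of $d\times d$ density matrices $S$ with $S\succeq\delta I_d$. Their eigenvalues lie in $[\delta,1]$, so
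\begin{equation}\label{eq:floor}
    0\ \preceq\ -\log S\ \preceq\ \log(1/\delta)\,I_d
    \qquad\text{for } S\in\cD_\delta .
\end{equation}
Given an embedding $\phi:\cX\to\R^d$ with $\|\phi(x)\|_2=1$ and a parameter $\varepsilon\in(0,1)$, put
\[
    A(x):=(1-\varepsilon)\,\phi(x)\phi(x)^\top+\frac{\varepsilon}{d}I_d,
    \qquad
    S_Q:=\E_Q[A].
\]
Both $A(x)$ and the \emph{smoothed covariance} $S_Q$ belong to $\cD_{\varepsilon/d}$.

\subsection{Spectral Entropy and Its Reward}

The entropy and the reward associated with $Q$ are
\[
    H_\varepsilon(Q):=-\Tr(S_Q\log S_Q),
    \qquad
    R_Q(x):=\lambda(1-\varepsilon)\,\phi(x)^\top(-\log S_Q)\,\phi(x).
\]
By the definition of $A$,
\begin{equation}\label{eq:shift}
    \lambda\Tr\bigl(A(x)(-\log S_Q)\bigr)
    =R_Q(x)-\frac{\lambda\varepsilon}{d}\Tr(\log S_Q).
\end{equation}
The last term is constant in $x$, so it cancels in any normalized tilt.

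\section{The Smallest Normalizer: From One Inequality to the IGA Target}
\label{sec:main}

We first introduce the set over which the normalizer is minimized, then state the theorem and compare its proof with the alternatives.

\subsection{Mixtures of matrix logarithms}

Define
\[
    \cK_\delta:=\conv\{-\log S:\ S\in\cD_\delta\}.
\]
This set is compact. Indeed, $\cD_\delta$ is compact, the logarithm is continuous on it, and the convex hull of a compact subset of a Euclidean space is compact \cite[Theorem~17.2]{rockafellar}.

\begin{lemma}[Klein's inequality for mixtures]\label{lem:key}
For every density matrix $T$ and every $\Theta\in\cK_\delta$, we have $\Tr(T\Theta)\ge-\Tr(T\log T)$, where $0\log0=0$. If equality holds, then $T\in\cD_\delta$ and $\Theta=-\log T$.
\end{lemma}

The lemma follows from $\log u\le u-1$ and is proved in Appendix~\ref{app:main}. Passing to the convex hull makes line segments available for Step~I. It does not spoil the equality case, since an average of nonnegative terms vanishes only if each term does.

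\subsection{The target distribution}

\begin{assumption}[Measurable setup]\label{ass:setup}
$P$ is a probability measure on a measurable space $\cX$, the map $\phi:\cX\to\R^d$ is measurable with $\|\phi(x)\|_2=1$ for all $x$, and $\lambda\ge0$.
\end{assumption}

\begin{theorem}\label{thm:tilt}
Let Assumption~\ref{ass:setup} hold and let $\varepsilon\in(0,1)$.
\begin{enumerate}[leftmargin=*,label=\textup{(\roman*)}]
    \item \textbf{Unique optimum.} Exactly one probability measure $Q^\star$ minimizes $F$, and $Q^\star\ll P\ll Q^\star$.
    \item \textbf{Tilt equation.} The density of $Q^\star$ is
    \begin{equation}\label{eq:tilt}
        \frac{dQ^\star}{dP}(x)=\frac{\exp(R_{Q^\star}(x))}{\E_P[\exp(R_{Q^\star})]}.
    \end{equation}
    \item \textbf{Uniform bounds.} With $M:=\lambda(1-\varepsilon)\log(d/\varepsilon)$, we have $0\le R_{Q^\star}\le M$ and $e^{-M}\le dQ^\star/dP\le e^{M}$. In particular, $Q^\star$ and $P$ have the same essential support.
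\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

These are the conclusions of \cite[Theorem~1]{iga}, where $\phi$ is assumed continuous and the proof takes $\cX$ to be Polish. Theorem~\ref{thm:tilt} also shows that the attainment hypothesis of \cite[Proposition~2]{iga} always holds. Because our proof deduces optimality from self-consistency, it gives a converse as well.

\begin{corollary}[The tilt equation determines the target]\label{cor:converse}
In the setting of Theorem~\ref{thm:tilt}, the only probability measure $Q$ with $dQ\propto\exp(R_Q)\,dP$ is $Q^\star$.
\end{corollary}
\begin{proof}
By \eqref{eq:shift}, such a $Q$ is the tilt defined by $-\log S_Q\in\cK_{\varepsilon/d}$. This is the only property of $Q^\star$ used in Step~II of Appendix~\ref{app:main}, so $Q$ minimizes $F$.
\end{proof}

\subsection{What the argument replaces}

\paragraph{The original proof.}
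Table~\ref{tab:compare} lists the tools used for each conclusion. The only limiting arguments that remain are the existence of a minimum on a compact set of matrices and the expansion $e^u=1+u+O(u^2)$.

\begin{table}[h]
\centering
\small
\caption{\textbf{Ingredients of the two proofs.}}
\label{tab:compare}
\begin{tabular}{@{}p{0.15\textwidth}p{0.44\textwidth}p{0.33\textwidth}@{}}
\toprule
Conclusion & Proof in \cite{iga} & Present proof\\
\midrule
Existence & Tightness of KL sublevel sets, Prokhorov's theorem, Donsker--Varadhan formula & Minimum of $Z$ on $\cK_{\varepsilon/d}$, then Step~II\\[2pt]
Uniqueness & Strict convexity of KL, concavity of von Neumann entropy & The same line of Step~II\\[2pt]
Positive density & A perturbation of order $t\log t$, a Lipschitz bound for matrix entropy & Holds by construction\\[2pt]
Tilt equation & Fr\'echet derivative of matrix entropy, first variation of KL & Equality case of Lemma~\ref{lem:key}\\
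\bottomrule
\end{tabular}
\end{table}

\paragraph{General-purpose routes.}
One could instead specialize Fenchel duality \cite{dudik,bobrin} to \eqref{eq:F}. That route minimizes $\log Z(\Theta)+\lambda\log\Tr e^{-\Theta}$. It requires computing the conjugate of the matrix entropy, showing that the dual optimum is attained, and identifying the gradient or subgradient of the conjugate. The first of these tasks already amounts to Klein's inequality, which is the only matrix inequality behind our two steps. Another route applies Brouwer's theorem to the tilt equation and then carries out Step~II, which again needs Klein's inequality. Step~I replaces the topological theorem with a one-line expansion.

\section{Beyond Smoothing: The Tilt for the Unsmoothed Entropy}
\label{sec:unsmoothed}

Smoothing is introduced in \cite{iga} to make the entropy differentiable. Our proof uses it only to ensure that the covariance of the selected tilt lies in $\cD_\delta$. Minimality of the normalizer provides such a floor by itself, so we can also treat
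\[
    H_0(Q):=-\Tr(\Sigma_Q\log\Sigma_Q),
    \qquad
    \Sigma_Q:=\E_Q[\phi\phi^\top].
\]

\begin{proposition}[Self-consistent tilt at $\varepsilon=0$]\label{prop:zero}
Let Assumption~\ref{ass:setup} hold. Let $V$ be the range of $\Sigma_P$, let $r=\dim V$, and let $\sigma$ be the smallest positive eigenvalue of $\Sigma_P$. Then $\KL(Q\|P)-\lambda H_0(Q)$ has a unique minimizer $Q^\star$. It satisfies \eqref{eq:tilt} with $R_{Q^\star}=\lambda\,\phi^\top(-\log\Sigma_{Q^\star})\phi$, the logarithm being taken on $V$, and
\[
    r^{-\lambda}\ \le\ \frac{dQ^\star}{dP}\ \le\ \bigl(r^{\lambda}/\sigma\bigr)^{\lambda}
    \qquad P\text{-almost surely}.
\]
\end{proposition}
\begin{proof}
See Appendix~\ref{app:zero}.
\end{proof}

\section{Conclusion and Discussion}

The IGA target is the tilt with the smallest normalizer among those defined by $\cK_{\varepsilon/d}$. Its existence, uniqueness, and self-consistency follow from this description and Klein's inequality, with no topology on the sample space. The results of \cite{iga} on diffusion guidance use the theorem only through its statement, so they can rest on the present proof unchanged. As in \cite{iga}, the embedding is finite-dimensional. This is what makes $\cK_\delta$ compact, and we make no claim for infinite-dimensional feature spaces.

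\appendix

\section{Related Work}
\label{app:related}

\paragraph{The IGA theorem.}
The objective and the theorem are due to Farnia, Goli, and Gohari \cite{iga}, and theirs is the only earlier proof we know. They also derive a spectral min-max form of the objective \cite[Proposition~1]{iga} and a saddle problem for reweighting a finite sample. A matrix parameter for the tilt is therefore already present in their work, although their proof of the theorem does not use it.

\paragraph{Duality for regularized maximum entropy.}
Dud\'ik, Phillips, and Schapire \cite{dudik} use convex duality to minimize relative entropy plus a convex function of feature means. Bobrin, Zhdanov, and Dylov \cite{bobrin} develop a Fenchel dual for concave utilities of generative models. They recover the optimal weights under strong duality and attainment, and give a finite sample bank as a sufficient setting. Our minimization of $Z$ is a dual problem in the same spirit, posed on a set where the conjugate term can be omitted.

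\paragraph{Entropy as a minimal logarithmic loss.}
Viewing entropy as the smallest expected loss in a game goes back to Tops{\o}e \cite{topsoe} and to Gr\"unwald and Dawid \cite{grunwald}. In that language, $\cK_\delta$ consists of the losses of randomized actions. Wu and Farnia \cite{wu} study the matrix loss $-\Tr(T\log S)$ on the same set $\cD_\delta$, without a KL term, and obtain a saddle point from Kakutani's theorem. The move toward a best response in Step~I is a conditional-gradient step \cite{frankwolfe}. Klein's inequality is classical \cite{nielsen}, and our proof of it is the usual one with a doubly stochastic matrix, also found in \cite{iga}.

\paragraph{Self-consistent Gibbs measures.}
The change of reference measure in Step~II is the Gibbs variational identity; see \cite{csiszar} and the recent account \cite{dymetman}. The resulting bound $F(Q)-F(Q^\star)\ge\KL(Q\|Q^\star)$ is one side of the entropy sandwich of mean-field optimization \cite{nitanda,chizat}. An exact version for IGA is derived in \cite{iga} as a consequence of the tilt characterization. Here the bound serves to prove that a minimizer exists.

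\section{Proofs for Section~\ref{sec:main}}
\label{app:main}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
For $s>0$ and $t\ge0$ we have $t\log s-t\log t\le s-t$, with equality only if $s=t$. For $t>0$ this is $\log u\le u-1$ at $u=s/t$, and for $t=0$ it reads $0<s$.

First let $\Theta=-\log S$ with $S\in\cD_\delta$. Write $T=\sum_it_iu_iu_i^\top$ and $S=\sum_js_jv_jv_j^\top$ in orthonormal eigenbases. The numbers $c_{ij}=(u_i^\top v_j)^2$ sum to one along each row and each column, so
\[
    \Tr(T\log S)-\Tr(T\log T)
    =\sum_{i,j}c_{ij}\,(t_i\log s_j-t_i\log t_i)
    \le\sum_{i,j}c_{ij}\,(s_j-t_i)=0.
\]
Equality forces $s_j=t_i$ whenever $c_{ij}\ne0$. Then $u_i^\top(S-T)v_j=(s_j-t_i)\,u_i^\top v_j=0$ for all $i,j$, and so $S=T$.

A general $\Theta\in\cK_\delta$ is a finite sum $\sum_ka_k(-\log S_k)$ with $S_k\in\cD_\delta$, $a_k>0$, and $\sum_ka_k=1$. Averaging over $k$ gives the inequality. Equality forces $S_k=T$ for every $k$, so $T\in\cD_\delta$ and $\Theta=-\log T$.
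\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tilt}]
For $\lambda=0$ all claims hold with $Q^\star=P$. Let $\lambda>0$ and $\delta=\varepsilon/d$, and for symmetric $\Theta$ put
\[
    Z(\Theta):=\E_P\bigl[e^{\lambda\Tr(A\Theta)}\bigr].
\]
Since $A(x)$ is a density matrix, $|\Tr(A(x)\Theta)|\le\|\Theta\|_{\mathrm{op}}$. Hence $Z$ is positive, finite, and continuous, and it attains its minimum over the compact set $\cK_\delta$ at some $\Theta^\star$. Define $Q^\star$ and $T$ by
\begin{equation}\label{eq:Qstar}
    \frac{dQ^\star}{dP}:=\frac{e^{\lambda\Tr(A\Theta^\star)}}{Z(\Theta^\star)},
    \qquad
    T:=S_{Q^\star}\in\cD_\delta .
\end{equation}
The density is positive, so $Q^\star\ll P\ll Q^\star$.

\emph{Step I: self-consistency.}
Let $\Delta:=-\log T-\Theta^\star$. Both $\Theta^\star$ and $-\log T$ lie in the convex set $\cK_\delta$, so $\Theta^\star+t\Delta\in\cK_\delta$ for $t\in[0,1]$. By minimality, and because $\Tr(A\Delta)$ is bounded,
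\[
    1\ \le\ \frac{Z(\Theta^\star+t\Delta)}{Z(\Theta^\star)}
    \ =\ \E_{Q^\star}\bigl[e^{t\lambda\Tr(A\Delta)}\bigr]
    \ =\ 1+t\lambda\Tr(T\Delta)+O(t^2).
\]
Letting $t\downarrow0$ gives $\Tr(T\Delta)\ge0$, that is, $\Tr(T\Theta^\star)\le-\Tr(T\log T)$. Equality therefore holds in Lemma~\ref{lem:key}, and
\begin{equation}\label{eq:fixed}
    \Theta^\star=-\log S_{Q^\star}.
\end{equation}
By \eqref{eq:shift}, the density in \eqref{eq:Qstar} is then the one in \eqref{eq:tilt}.

\emph{Step II: optimality and uniqueness.}
Let $Q\ll P$, since otherwise $F(Q)=+\infty$. By \eqref{eq:Qstar}, $Q$-almost surely,
\[
    \log\frac{dQ}{dP}=\log\frac{dQ}{dQ^\star}+\lambda\Tr(A\Theta^\star)-\log Z(\Theta^\star).
\]
The last two terms are bounded, so we may integrate against $Q$ even when the divergences are infinite. Lemma~\ref{lem:key} gives $H_\varepsilon(Q)\le\Tr(S_Q\Theta^\star)$, and hence
\[
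    F(Q)\ \ge\ \KL(Q\|P)-\lambda\Tr(S_Q\Theta^\star)
    \ =\ \KL(Q\|Q^\star)-\log Z(\Theta^\star).
\]
By \eqref{eq:fixed}, equality holds at $Q=Q^\star$. Thus $F(Q^\star)=-\log Z(\Theta^\star)$ is finite, and
\[
    F(Q)\ \ge\ F(Q^\star)+\KL(Q\|Q^\star)\ >\ F(Q^\star)
    \qquad\text{for } Q\ne Q^\star.
\]
This proves (i) and (ii).

\emph{Bounds.}
By \eqref{eq:floor} and $\|\phi\|_2=1$, we have $0\le R_{Q^\star}\le M$. The numerator and the denominator of \eqref{eq:tilt} therefore lie in $[1,e^M]$, which proves (iii).
\end{proof}

\section{Proofs for Section~\ref{sec:unsmoothed}}
\label{app:zero}

\begin{proof}[Proof of Proposition~\ref{prop:zero}]
The case $\lambda=0$ is again immediate, so let $\lambda>0$. For each $v$ in a basis of $V^\perp$ we have $\E_P[(v^\top\phi)^2]=0$, so $\phi\in V$ holds $P$-almost surely. Redefine $\phi$ on the exceptional null set to be a fixed unit vector of $V$. This leaves the objective unchanged, because it is infinite unless $Q\ll P$. We may thus identify $V$ with $\R^r$ and assume $d=r$ and $\Sigma_P\succeq\sigma I_r$.

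Take $A=\phi\phi^\top$, so that $S_Q=\Sigma_Q$, and set $\delta:=\sigma r^{-\lambda}\le1/r$. Let $\Theta^\star$ minimize $Z$ over $\cK_\delta$, and define $Q^\star$ by the density in \eqref{eq:Qstar}. We have $\Theta^\star\succeq0$ by \eqref{eq:floor}, and $(\log r)I_r=-\log(I_r/r)$ belongs to $\cK_\delta$. Hence
\[
    1\ \le\ Z(\Theta^\star)\ \le\ Z\bigl((\log r)I_r\bigr)=r^\lambda,
    \qquad\text{and so}\qquad
    \frac{dQ^\star}{dP}\ \ge\ r^{-\lambda}.
\]
It follows that $T=\Sigma_{Q^\star}\succeq r^{-\lambda}\Sigma_P\succeq\delta I_r$, that is, $T\in\cD_\delta$. Steps~I and~II now apply as written with $\varepsilon=0$. In Step~II the matrix $\Sigma_Q$ may be singular, which Lemma~\ref{lem:key} allows. Finally, \eqref{eq:floor} and $Z(\Theta^\star)\ge1$ give $dQ^\star/dP\le\delta^{-\lambda}=(r^\lambda/\sigma)^\lambda$.
\end{proof}

\end{document}
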